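\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bq}{{\boldsymbol q}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\qed}{\mbox{\rule{1.6mm}{4.3mm}}}

\begin{document}
\title{\bf Sharp bounds for the weight distribution of long weakly self--dual codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M(n,w)$ be the largest number of words of weight $w$ in a binary weakly self--dual
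code of length $n$, where $n$ and $w$ are even and $0<w\le n/2$. For all sufficiently
large $n$ we prove that $M(n,w)=\binom{n/2}{w/2}$ whenever $w\le n/2-1.02\sqrt n$.
This equality was known for $n>10w^7$. We also find where it stops, again for large $n$.
If $8\nmid n$ or $4\nmid w$, it holds exactly when $(n-2w)^2\ge 2n-8$. Otherwise the
threshold is $(n-2w)^2=(6\ln 2+o(1))n$. Finally, we determine $M(n,w)$ up to an absolute
constant factor for all such $n$ and $w$.
\end{abstract}

\section{Background}

A binary linear code $\cC$ of length $n$ is weakly self--dual, or self--orthogonal, if
$\cC\subseteq\cC^\perp$. Let $(A_0,A_1,\ldots,A_n)$ be its weight distribution, and let
$M(n,w)$ be the maximum of $A_w$ over all such codes. Only even weights occur, and we
take both $n$ and $w$ to be even unless we say otherwise. The direct sum $i_2^{n/2}$ of
$n/2$ copies of the code $i_2=\{00,11\}$ shows that $M(n,w)\ge\binom{n/2}{w/2}$.

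In \cite{RV} Roychowdhury and Vatan proved, for $0<w<n/2$, that
\begin{equation}
 A_w\le 2^{\frac12H_2(\frac wn)n}\qquad\mbox{and}\qquad A_w\le\sqrt e\,(n-w+1)^{w/2},
\label{rv}
\end{equation}
where $H_2$ is the binary entropy. Both bounds come from comparing the weight enumerator
of $\cC$ with that of $i_2^{n/2}$ at a positive point. In \cite{Ko} Kominers compares the
weight distribution of a self--dual code with that of $i_2^{n/2}$ in the convex order.
Neither comparison holds coefficient by coefficient: the extended Hamming code $e_8$ has
$A_4=14>\binom42$.

Exact results come from extremal set theory. The number $M(n,w)$ is also the largest size
of a {\em $w$--uniform eventown}, that is, a family of $w$--subsets of an $n$--set with
even pairwise intersections. In \cite{FT} Frankl and Tokushige showed that
\begin{equation}
 M(n,w)=\binom{n/2}{w/2}
\label{exact}
\end{equation}
if $n$ is large in terms of $w$. In \cite{CP} Cherkashin and Prozorov used linear
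programming to prove (\ref{exact}), and the uniqueness of the extremal family, for
$n>10w^7$. This is the widest published range that we know of.

In this paper {\it we locate the threshold for (\ref{exact}) when $n$ is large}. Let
$0<w\le n/2$. If $8\nmid n$ or $4\nmid w$, then (\ref{exact}) holds if and only if
\begin{equation}
 (n-2w)^2\ge 2n-8 .
\label{thr1}
\end{equation}
If $8\mid n$ and $4\mid w$, doubly--even self--dual codes move the threshold to
\begin{equation}
 (n-2w)^2=(6\ln2+o(1))\,n .
\label{thr2}
\end{equation}
The precise statement, with the case of equality, is Theorem~\ref{main}. In particular,
for large $n$ every weakly self--dual code satisfies
\begin{equation}
 A_w\le\binom{n/2}{w/2},\qquad 0<w\le\frac n2-1.02\sqrt n .
\label{new1}
\end{equation}
{\it We also find the order of $M(n,w)$ at all weights up to $n/2$.}
Theorem~\ref{order} says that, with absolute implied constants,
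\begin{equation}
 M(n,w)\asymp\begin{cases}\dbinom{n/2}{w/2},& n-2w\ge\sqrt{2n},\\[3mm]
 \dfrac{2^{n/2}}{n-2w+1},&0\le n-2w\le\sqrt{2n}.\end{cases}
\label{new2}
\end{equation}

The bound (\ref{new1}) is attained. It is smaller than the first bound in (\ref{rv}) by
a factor of order $\sqrt w$, and smaller than the second by a factor of at least
$(w/2)!$. Near the middle weight, (\ref{new2}) gains a factor of order $n-2w$ over the
first bound. Compared with \cite{CP}, the range of (\ref{exact}) grows from
$w<(n/10)^{1/7}$ to all but $O(\sqrt n)$ of the weights below $n/2$. Unlike \cite{CP},
however, we do not compute how large $n$ must be. We assume nothing about the minimum
distance. For doubly--even self--dual codes of large minimum distance, stronger bounds
hold in an interval around $n/2$; see \cite{KL}.

The proof rests on a structural fact. If the weight enumerator of a self--dual code is
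not small at a point, then much of the code is built from disjoint pairs of coordinates
(Sections 2 and 3). This gives bounds at complex points, and hence asymptotic formulas
for $A_w$ along arbitrary sequences of self--dual codes (Section 4). In the range of
Theorem~\ref{main} these formulas leave only a narrow class of competitors to
$i_2^{n/2}$, which we treat directly (Section 5).

\section{Weight enumerators on the unit sphere}

Every weakly self--dual code of even length lies in a self--dual code. So from now on
$\cC$ is self--dual, and we write
\[ n=2m,\qquad w=2j,\qquad t=m-w . \]
The letters $\gamma$ and $K$ denote positive absolute constants, which may change from
line to line. We identify a binary word $\bc$ with its support and write $|\bc|$ for its
weight. The set of codewords of weight congruent to $w$ modulo 4 is denoted by $\cC_w$.
Then $\cC_0$ is a subcode of index at most 2, and $\cC_w$ is empty or a coset of $\cC_0$.
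The code is {\em doubly--even} if $\cC_0=\cC$, and this forces $8\mid n$. For these
standard facts see \cite[Ch.~19]{MS}.

For a set $\cF$ of words put $W_\cF(x,y)=\sum_{\bc\in\cF}x^{n-|\bc|}y^{|\bc|}$, and let
$W=W_\cC$. Put
\[ P=x^2+y^2,\qquad Q=x^2-y^2,\qquad R=2xy . \]
The polynomial $W$ is invariant under sign changes and under the exchange of $x$ and $y$.
By the MacWilliams identity it is also invariant under
$(x,y)\mapsto(x+y,x-y)/\sqrt2$, which exchanges $Q$ and $R$. For a unit vector
$(x,y)\in{\mathbb C}^2$ we have $|P|^2+|Q|^2+|R|^2=2$, and we define
\[ \Lambda=\max(|P|,|Q|,|R|),\qquad\delta=\min(|P|,|Q|,|R|). \]
For $0\le s\le1$ let $g(s)=W\bigl(\sqrt{(1+s)/2},\sqrt{(1-s)/2}\bigr)$. At a real unit
vector the symmetries give $W=g(|Q|)=g(|R|)$, so $g(s)=g(\sqrt{1-s^2})$. At a complex
unit vector $|W(x,y)|\le W(|x|,|y|)=g(|R|)$, and therefore
\begin{equation}
 |W(x,y)|\le\min\bigl(g(|Q|),g(|R|)\bigr).
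\label{real}
\end{equation}

For $\cF=\cC$, the first part of the next lemma is the key inequality of \cite{RV}.
Proofs through a systematic generator matrix appear in \cite{Ko,SDS}.

\begin{lm}\label{basic}
Every coset $\cF$ of $\cC$ satisfies $W_\cF(|x|,|y|)\le(|x|^2+|y|^2)^m$. Moreover,
$g(s)g(s')\le g(ss')$ for $0\le s,s'\le1$.
\end{lm}

{\bf Proof.}
After permuting coordinates, $\cC=\{(\bu,B\bu):\bu\in{\mathbb F}_2^m\}$, and $B$ is
invertible since $B^{\rm tr}B=I$. So a coset projects bijectively onto each half of the
coordinates, and the Cauchy--Schwarz inequality gives the first claim. Let $\nu_s$ be the
law of $m$ independent bits, each equal to 1 with probability $(1-s)/2$. Then
$g(s)=\sum_\bu\sqrt{\nu_s(\bu)\nu_s(B\bu)}$, and $\nu_{ss'}$ is the convolution of
$\nu_s$ and $\nu_{s'}$. By Cauchy--Schwarz again,
\[ \sqrt{\nu_{ss'}(\bu)\nu_{ss'}(B\bu)}\ge\sum_\bv
   \sqrt{\nu_s(\bv)\nu_{s'}(\bu+\bv)\,\nu_s(B\bv)\nu_{s'}(B(\bu+\bv))} . \]
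Summing over $\bu$ gives the second claim. \qed

\medskip
A {\em pair} is a word of weight 2, not necessarily in $\cC$. A {\em matching} $\Pi$ is
a set of disjoint pairs, possibly empty, and it is {\em perfect} if $|\Pi|=m$. Let
$\spn\Pi$ be its linear span, and let $r(\Pi)$ be the dimension of this span modulo
$\cC$. To $\Pi$ we attach the codes
\begin{equation}
 \cC^\circ=\cC\cap\spn\Pi^\perp,\qquad \cC'=\cC^\circ+\spn\Pi=\spn\Pi\oplus\cE .
\label{nb}
\end{equation}
Here $\cC^\circ=\cC\cap\cC'$ has index $2^{r(\Pi)}$ in both $\cC$ and $\cC'$. Thus
$\cC'$ is self--dual, and $\cE$ is a self--dual code on the unmatched coordinates. We
measure how far $\cC$ is from being spanned by pairs by
\[ L(s)=\min_\Pi\ \bigl\{r(\Pi)+s^2(m-|\Pi|)\bigr\},\qquad s\ge0 . \]
This function is nondecreasing, and $L(\lambda s)\le\lambda^2L(s)$ for $\lambda\ge1$.

\begin{lm}\label{upper}
At every unit vector, $|W(x,y)|\le e^{L(\delta)}\Lambda^m$.
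\end{lm}

{\bf Proof.}
Fix a matching $\Pi$. For any word $\bv$, with $\bc$ uniform in $\cC$,
\[ W_{\bv+\cC^\circ}(x,y)=\Ex_\bc\sum_{\bu\in\bv+\cC'}(-1)^{\bc\cdot(\bu+\bv)}
   x^{n-|\bu|}y^{|\bu|} . \]
By (\ref{nb}) the inner sum is a product. Each pair contributes $\pm P$, $\pm Q$,
$\pm R$ or 0. The unmatched coordinates contribute a factor of modulus at most 1, by
Lemma~\ref{basic} for $\cE$. Summing over the cosets of $\cC^\circ$ in $\cC$ gives
$|W|\le2^{r(\Pi)}\Lambda^{|\Pi|}$. Now use
$\Lambda^2\ge1-\delta^2/2\ge e^{-2\delta^2}$ and minimize over $\Pi$. \qed

\section{Matchings of coordinates}

We next show that $W$ is small whenever $L$ is large. The first lemma finds a matching.
Its proof uses three known devices: the spectral method for intersecting families
\cite{Fr}, the area theorem for the erasure channel \cite{AKB}, and the random--cluster
coupling \cite{ES}. We prove the forms that we need. Bounds on weight enumerators through
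random erasures also appear in \cite{Sa}.

\begin{lm}\label{pairing}
There is an absolute constant $y_0>0$ such that for every $0<y\le y_0$ there is a
matching $\Pi$ for which $\cD=\cC\cap\spn\Pi$ satisfies
\[ W(1,y)\le W_\cD(1,y)\exp\bigl(Ky^{9/4}\dim(\cC/\cD)\bigr). \]
\end{lm}

{\bf Proof.}
Put $\lambda=2y$. Let $\mu_\kappa$ be the law of a random set $S$ containing each
coordinate independently with probability $\kappa$. For distinct coordinates $i,l$ define
the increasing families
\begin{align*}
 \cF_i&=\{S: S\cup\{i\}\mbox{ contains a codeword with }c_i=1\},\\
 \cF^0_{il}&=\{S: S\cup\{i\}\mbox{ contains a codeword with }c_i=1,\ c_l=0\},\\
 \cF^1_{il}&=\{S: S\cup\{i,l\}\mbox{ contains a codeword with }c_i=c_l=1\}.
\end{align*}
Two codewords cannot meet in $i$ alone. So $\cF_i$ has no two disjoint members, and the
complement of a member of $\cF^0_{il}$ is never in $\cF^1_{il}$.

{\em The matching.}
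Call $i$ and $l$ partners if $\mu_{2\lambda}(\cF^1_{il})\ge\sqrt\lambda$. This relation
is symmetric. A union of $\lfloor1/(4\lambda)\rfloor$ independent samples from
$\mu_{2\lambda}$ has density at most $1/2$. Hence, for partners and small $y_0$,
\[ \mu_{1/2}(\cF^0_{il})\le1-\mu_{1/2}(\cF^1_{il})
   \le(1-\sqrt\lambda)^{\lfloor1/(4\lambda)\rfloor}<\tfrac18 . \]
Suppose $i$ had another partner $l'$. The sets of $\cF^1_{il'}$ that contain $l'$ and
avoid $l$ lie in $\cF^0_{il}$, and their $\mu_{1/2}$--measure exceeds
$\frac14-\frac18$, a contradiction. So the partners form a matching $\Pi$. Put
$d=\dim(\cC/\cD)=m-|\Pi|+r(\Pi)$.

{\em Unmatched coordinates.}
Let $i$ be unmatched, let $F$ be the indicator of $\cF_i$, and put
$h(\kappa)=\mu_\kappa(\cF_i)$. For $0<\kappa\le1/2$ take disjoint random sets $S,S'$ by
putting each coordinate independently in $S$, in $S'$ or in neither, with probabilities
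$\kappa,\kappa,1-2\kappa$. The two indicators of a coordinate have correlation $-q$,
where $q=\kappa/(1-\kappa)$. In the orthonormal Fourier--Walsh basis of $\mu_\kappa$ this
gives
\[ 0=\Ex\,F(S)F(S')=\sum_U(-q)^{|U|}\hat F(U)^2 . \]
Here $\hat F(\emptyset)=h$ and $\hat F(\{l\})^2=\kappa(1-\kappa)I_l^2$, where $I_l$ is
the probability that $S\cup\{l\}\in\cF_i$ and $S\setminus\{l\}\notin\cF_i$. It follows
that $h^2\le q(h-h^2)$, so $h\le\kappa$, and also that
$h^2\le\kappa^2\sum_lI_l^2+q^3$. Now $h'=\sum_lI_l$ and $h(2\lambda)\le2\lambda$, so
$\sum_lI_l\le2$ for some $\kappa\in[\lambda,2\lambda]$. For this $\kappa$ we have $I_i=0$
and $I_l\le\mu_{2\lambda}(\cF^1_{il})<\sqrt\lambda$ for $l\ne i$. Therefore
\begin{equation}
 \mu_\lambda(\cF_i)\le h(\kappa)\le K\lambda^{5/4}.
\label{unm}
\end{equation}

{\em Matched coordinates.}
For $i$ with partner $l$ write $\cF_i^0=\cF^0_{il}$ and
$\epsilon_i=\mu_{1/2}(\cF_i^0)$. Let $\cC(S)$ and $\cD(S)$ be the subcodes supported in
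$S$. The function $\phi(S)=\dim\cC(S)-\dim\cD(S)$ is the dimension of the image of
$\cC(S)$ in $\cC/\cD$, so it increases from 0 to $d$. If $i,l\notin S$ and
$S\in\cF_i^0$, then adding $i$ enlarges $\cC(S)$ but not $\cD(S)$. Membership in
$\cF_i^0$ does not depend on the coordinates $i$ and $l$. Hence for $\kappa\ge1/2$
\[ \frac{d}{d\kappa}\Ex_{\mu_\kappa}\phi
   =\sum_i\Ex_{\mu_\kappa}\bigl(\phi(S\cup\{i\})-\phi(S\setminus\{i\})\bigr)
   \ge(1-\kappa)\sum_{i\ {\rm matched}}\epsilon_i . \]
Integration over $[1/2,1]$ gives $\sum\epsilon_i\le8d$. Let
$k=\lfloor\log_2(1/\lambda)\rfloor$. The intersection of $k$ independent samples from
$\mu_{1/2}$ has density at least $\lambda$, and if it lies in $\cF^0_i$ then so does each
sample. Thus $\mu_\lambda(\cF_i^0)\le\epsilon_i^k\le4^{1-k}\epsilon_i\le
16\lambda^2\epsilon_i$, and
\begin{equation}
 \sum_{i\ {\rm matched}}\mu_\lambda(\cF^0_i)\le128\lambda^2d .
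\label{mat}
\end{equation}

{\em From $\cC$ to $\cD$.}
Let $\cB$ be any linear subcode of $\cC$. Choose $(\bc,S)$ with $\bc\in\cB(S)$, with
probability proportional to $\mu_y(S)$. Then $\bc$ has probability
$y^{|\bc|}/W_\cB(1,y)$, and $S$ has probability proportional to $\mu_y(S)|\cB(S)|$.
Adding a coordinate at most doubles $|\cB(S)|$. So, conditionally on all other
coordinates, each coordinate lies in $S$ with probability at most $\lambda$. Exposing the
coordinates one by one, we see that $S$ is stochastically dominated by $\mu_\lambda$.
Consequently
\[ \Pr(c_i=1)\le\lambda\mu_\lambda(\cF_i),\qquad
   \Pr(c_i=1,\ c_l=0)\le\lambda\mu_\lambda(\cF^0_{il}). \]
We pass from $\cC$ to $\cD$ by imposing, one at a time, the conditions $c_i=0$ for the at
most $2d$ unmatched coordinates and $c_i=c_l$ for partners. Each step multiplies the
enumerator by $1-\xi$, where $\xi$ is the probability that the condition fails in the
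current subcode $\cB$. Each $\xi$ is at most $2\lambda\le1/2$. By (\ref{unm}) and
(\ref{mat}) their sum is at most $Ky^{9/4}d$. Since $1-\xi\ge e^{-2\xi}$, the lemma
follows. \qed

\begin{lm}\label{decay}
At every unit vector, $|W(x,y)|\le e^{-\gamma L(\delta)}$.
\end{lm}

{\bf Proof.}
First let $y>0$ be small, take $\Pi$ and $\cD$ from Lemma~\ref{pairing}, and put
$u=m-|\Pi|$ and $N=\lceil y^{-2}\rceil$. For $k=1,\ldots,N$ let $\Pi_k$ be a maximal
subset of $\Pi\setminus(\Pi_1\cup\cdots\cup\Pi_{k-1})$ that is linearly independent
modulo $\cC$. Let $\sigma=\sum_k|\Pi_k|$, so that $\sigma\ge r(\Pi)$. The remaining pairs
form a matching $\Pi'$ with $r(\Pi')\le\min_k|\Pi_k|\le\sigma/N$. Hence
\begin{equation}
 L(y)\le2y^2(u+\sigma).
\label{Ly}
\end{equation}
Let $\bc$ be uniform in $\cC$, and put $\beta=(1-y^2)/(1+y^2)$, so $\beta^N\le1/e$. For
each $k$ the bits $\bc\cdot\bp\in\{0,1\}$, $\bp\in\Pi_k$, are independent and uniform.
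Orthogonality of characters and H\"older's inequality give
\[ \frac{W_\cD(1,y)}{(1+y^2)^{|\Pi|}}=\Ex\prod_{\bp\in\Pi}\beta^{\bc\cdot\bp}
   \le\prod_{k=1}^N\Bigl(\Ex\prod_{\bp\in\Pi_k}\beta^{N(\bc\cdot\bp)}\Bigr)^{1/N}
   =\Bigl(\frac{1+\beta^N}2\Bigr)^{\sigma/N}. \]
So $W_\cD(1,y)\le(1+y^2)^me^{-\gamma y^2(u+\sigma)}$. Since
$\dim(\cC/\cD)\le u+\sigma$, Lemma~\ref{pairing} gives the same bound for $W(1,y)$, with
a smaller $\gamma$, once $y$ is small enough. As $W(1,y)=(1+y^2)^mg(2y/(1+y^2))$, we get
from (\ref{Ly}) that
\begin{equation}
 g(s)\le e^{-\gamma L(s)}
\label{gs}
\end{equation}
for $0\le s\le s_0$, where $s_0>0$ is absolute.

For $s_0<s\le1/\sqrt2$, fix an integer $k$ with $2^{-k/2}\le s_0$. Then
$g(s)^k\le g(s^k)$ by Lemma~\ref{basic}, and $L(s^k)\ge s_0^{2k}L(s)$. So (\ref{gs})
holds on $[0,1/\sqrt2]$ with a smaller $\gamma$.

Finally, at a unit vector let $s=\min(|Q|,|R|)$. Then
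$\delta^2\le s^2\le1-\delta^2/2$. The smaller of $s$ and $\sqrt{1-s^2}$ therefore lies in
$[\delta/\sqrt2,1/\sqrt2]$. Apply (\ref{real}) and (\ref{gs}). \qed

\medskip
Combining Lemmas~\ref{upper} and \ref{decay} eliminates $L$. For $\theta=a+ib$ consider
the unit vector $(e^{-i\theta/2},e^{i\theta/2})/\sqrt{2\cosh b}$. At this vector
$(P,Q,R)=(\cos\theta,-i\sin\theta,1)/\cosh b$, and
\begin{equation}
 \Lambda^2=1-\frac{\min(\sin^2a,\cos^2a,\sinh^2b)}{\cosh^2b},\qquad
 \delta^2=\frac{\min\bigl(1,\ \sinh^2b+\min(\sin^2a,\cos^2a)\bigr)}{\cosh^2b}.
\label{Ld}
\end{equation}
Define the entire function
\[ \psi_w(\theta)=2^{-m}\sum_{\bc\in\cC_w}e^{i\theta(|\bc|-m)} . \]

\begin{lm}\label{lens}
There is an absolute constant $0<\eta<1/4$ such that
\begin{itemize}
\item[{\rm(a)}] $|\psi_w(\theta)|\le\Lambda^{\gamma m}\cosh^mb$ for all $\theta$;
\item[{\rm(b)}] $|\psi_w(\theta)|\le1$ if $|a|\le\pi/4$ and $|b|\le\eta|a|$;
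\item[{\rm(c)}] $|\psi_w(\theta)|\le|\cos\theta|^m$ if
$|\theta-ib_0|\le\eta\min(1,b_0)$ for some $b_0>0$.
\end{itemize}
\end{lm}

{\bf Proof.}
Let $\psi$ be the same sum taken over all of $\cC$. Then $\psi(\theta)=W\cosh^mb$ at the
vector above, and $2\psi_w(\theta)=\psi(\theta)+i^t\psi(\theta+\pi/2)$. The shift by
$\pi/2$ preserves $\Lambda$ and $\delta$. So Lemmas~\ref{upper} and \ref{decay} give
\begin{equation}
 |\psi_w(\theta)|\le\min\bigl(e^{L(\delta)}\Lambda^m,\ e^{-\gamma L(\delta)}\bigr)\cosh^mb .
\label{both}
\end{equation}
A weighted geometric mean of the two bounds gives (a).

For (b) let $\theta_0$ be real with $0<|\theta_0|\le\pi/4$, and let $F=\psi_w$; the point
$\theta=0$ is trivial. For (c) let $\theta_0=ib_0$ and $F=\psi_w/\cos^m\theta$. Put
$\rho=\min(1,|\theta_0|)$ and consider the disc $|\theta-\theta_0|\le\rho/4$. By
(\ref{Ld}), on this disc $\Lambda\cosh b$ equals 1 in the first case and $|\cos\theta|$
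in the second. Also $\delta\asymp\rho e^{-{\rm Im}\,\theta_0}$ there, so $L(\delta)$ is
within constant factors of its value $L_0$ at the center. On the diameter along the real
or the imaginary axis, respectively, we have $\Lambda=1$. Thus (\ref{both}) gives
$\ln|F|\le KL_0$ on the disc and $\ln|F|\le-\gamma L_0$ on this diameter.

As $\ln|F|$ is subharmonic, the maximum principle on each half disc gives
\[ \ln|F(\theta)|\le\omega KL_0-(1-\omega)\gamma L_0 , \]
where $\omega$ is the harmonic measure of the semicircle seen from $\theta$. This is the
classical two--constants theorem. By scale invariance, $\omega\to0$ uniformly as
$|\theta-\theta_0|/\rho\to0$. So $|F|\le1$ for $|\theta-\theta_0|\le\eta\rho$. \qed

\section{Limits of weight distributions}

All frequencies of $\psi_w(\theta)e^{it\theta}$ are multiples of 4. Hence
\begin{equation}
 A_w=2^m\,\frac2\pi\int\psi_w(\theta)e^{it\theta}\,d\theta
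\label{int}
\end{equation}
along any path from a point to its translate by $\pi/2$.

\begin{lm}\label{middle}
If $t>0$, then $A_w\le K2^m/t$.
\end{lm}

{\bf Proof.}
Use the path $\theta=a+i\eta|a|$, $|a|\le\pi/4$. By Lemma~\ref{lens}(b) the integrand has
modulus at most $e^{-\eta t|a|}$. \qed

\medskip
From here through Lemma~\ref{near} we consider a sequence of self--dual codes and of
weights $0<w<m$, with $m\to\infty$. We omit the index of the sequence and put
\[ T=A_w\Big/\binom mj . \]

\begin{lm}\label{short}
There are perfect matchings $\Pi$ such that, for each fixed $k$, every coset of $\cC$
contains $o(m^{k/2})$ words of weight $k$ outside $\spn\Pi$, uniformly in the coset.
\end{lm}

{\bf Proof.}
By Lemma~\ref{basic} at $(1,\lambda/\sqrt m)$, the number of words of weight $k$ in any
coset is at most
\begin{equation}
 e^{\lambda^2}(\sqrt m/\lambda)^k\qquad\mbox{for every }\lambda>0 .
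\label{count}
\end{equation}
Apply Lemma~\ref{pairing} with $y=m^{-1/2}$, and extend the matching arbitrarily to a
perfect matching $\Pi$. Since $W(1,y)\le e$, we get $W(1,y)-W_\cD(1,y)=O(m^{-1/8})$. This
proves the claim for $\cC$ itself.

Suppose a coset has $N$ words of weight $k$ outside $\spn\Pi$. At most $em^{(k-1)/2}$ of
them contain any given coordinate, by (\ref{count}) for another coset. So for each such
word $\bu$, all but $O(m^{(k-1)/2})$ of these words $\bu'$ avoid every pair of $\Pi$ met
by $\bu$. Then $\bu+\bu'$ is a codeword of weight $2k$ outside $\spn\Pi$, and each
codeword arises at most $\binom{2k}k$ times. Hence $N(N-O(m^{(k-1)/2}))\le o(m^k)$. \qed

\medskip
For these matchings, let $V(\bc)$ be the fraction of pairs $\bp\in\Pi$ with
$\bc\cdot\bp=0$. For $\bc$ uniform in $\cC$ we have
\begin{equation}
 \Ex(2V-1)^k=m^{-k}\,\#\{(\bp_1,\ldots,\bp_k)\in\Pi^k:\bp_1+\cdots+\bp_k\in\cC\}.
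\label{mom}
\end{equation}
For $\tau>0$ define a continuous function on $[0,1]$ by
\[ f_\tau(V)=V^{-1/2}\exp\Bigl(-\frac{\tau^2(1-V)}{2V}\Bigr),\qquad f_\tau(0)=0 . \]
The next lemma says that near the middle the weight distribution is a mixture of
Gaussians, with variances $mV(\bc)$.

\begin{lm}\label{local}
If $t/\sqrt m\to\tau\in(0,\infty)$, then
$\displaystyle T=2^{1-m}\sum_{\bc\in\cC_w}f_\tau(V(\bc))+o(1)$.
\end{lm}

{\bf Proof.}
We have $e^{i\theta(|\bc|-m)}=\prod_l\bigl(\cos\frac\theta2-i(-1)^{c_l}
\sin\frac\theta2\bigr)$. Expanding the product,
\[ \psi_w(\theta)=\cos^n\tfrac\theta2\,\sum_\bu\alpha_\bu
   \bigl(-i\tan\tfrac\theta2\bigr)^{|\bu|},\qquad
   \alpha_\bu=2^{-m}\sum_{\bc\in\cC_w}(-1)^{\bc\cdot\bu} . \]
Here $|\alpha_\bu|\le1$, and $\alpha_\bu=0$ outside $\cC_0^\perp$, which is a union of at
most two cosets of $\cC$. Put $\theta=\zeta/\sqrt m$ with $\zeta\in{\mathbb C}$ fixed.
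The terms with $\bu\notin\spn\Pi$ contribute $o(1)$. Indeed, this holds for each fixed
weight by Lemma~\ref{short}, and (\ref{count}) with $\lambda=2|\zeta|+1$ bounds the terms
of weight $k$ by a constant times $2^{-k}$. The terms with $\bu\in\spn\Pi$ sum to
\[ 2^{-m}\sum_{\bc\in\cC_w}\prod_{\bp\in\Pi}\bigl(\cos^2\tfrac\theta2-
   (-1)^{\bc\cdot\bp}\sin^2\tfrac\theta2\bigr)
   =2^{-m}\sum_{\bc\in\cC_w}(\cos\theta)^{mV(\bc)} . \]
Therefore $\psi_w(\zeta/\sqrt m)=2^{-m}\sum_{\bc\in\cC_w}e^{-V(\bc)\zeta^2/2}+o(1)$.

Use (\ref{int}) with the path of Lemma~\ref{middle}. Lemma~\ref{lens}(b) justifies
dominated convergence, and we obtain
\[ 2^{-m}\sqrt m\,A_w=\frac2\pi\,2^{-m}\sum_{\bc\in\cC_w}
   \int e^{-V(\bc)\zeta^2/2+i\tau\zeta}\,d\zeta+o(1), \]
along the infinite path ${\rm Im}\,\zeta=\eta|{\rm Re}\,\zeta|$. The integral vanishes if
$V=0$, and for $V>0$ the path can be moved to the real axis. In both cases it equals
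$\sqrt{2\pi}\,e^{-\tau^2/2}f_\tau(V)$. Finally,
$2^{-m}\sqrt m\binom mj\to\sqrt{2/\pi}\,e^{-\tau^2/2}$. \qed

\medskip
Further from the middle, the relevant unit vector is
\begin{equation}
 (x,y)=\bigl(\sqrt{1-j/m},\sqrt{j/m}\bigr),\qquad\mbox{where}\quad
 P=1,\quad Q=\frac tm,\quad R=\sqrt{1-Q^2}.
\label{sad}
\end{equation}
At this vector, $m\delta^2\to\infty$ if and only if $t/\sqrt m\to\infty$ and
$j\to\infty$. In that case $Q^{\epsilon m}$ and $R^{\epsilon m}$ tend to 0 for each
fixed $\epsilon>0$.

\begin{lm}\label{saddle}
If $t/\sqrt m\to\infty$ and $j\to\infty$, then $T=2W_{\cC_w}(x,y)+o(1)$ at the vector
{\rm(\ref{sad})}.
\end{lm}

{\bf Proof.}
Let $\tanh b=t/m$ and $h=\cosh b/\sqrt m$. Then $h^{-2}=4j(m-j)/m$, and the hypotheses
give $h=o(\min(1,b))$. By Stirling's formula,
\begin{equation}
 \binom mj\sim\sqrt{2/\pi}\;h\,(2\cosh b)^me^{-tb}.
\label{stir}
\end{equation}
Use (\ref{int}) with the path $\theta=a+i\max(b,\eta|a|)$, $|a|\le\pi/4$. By
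Lemma~\ref{lens}(b), the part with $\eta|a|>b$ contributes $O(2^me^{-tb}/t)$ to $A_w$,
and so $O(\sqrt m/t)=o(1)$ to $T$.

On the horizontal part put $a=h\zeta$, and let $F=\psi_w/\cos^m\theta$. By (\ref{stir}),
this part contributes to $T$ the amount
\[ (1+o(1))\sqrt{2/\pi}\int F(ib+a)\,
   \Bigl[\bigl(\cos a-i\tfrac tm\sin a\bigr)^me^{ita}\Bigr]\,d\zeta , \]
over intervals that exhaust the real line. Since $\sinh b\ge\eta|a|$ here,
Lemma~\ref{lens}(a) and (\ref{Ld}) bound the integrand by $e^{-\gamma\zeta^2}$. Now fix
$\zeta$. Lemma~\ref{lens}(c) and Cauchy's estimate give $|F(ib)|\le1$ and
$F(ib+h\zeta)-F(ib)\to0$. The bracket is $\Ex e^{2ia(X-j)}$, where $X$ is binomial with
parameters $m$ and $j/m$. The variance of $2X$ is $h^{-2}\to\infty$, so the bracket tends
to $e^{-\zeta^2/2}$. Hence $T=2F(ib)+o(1)$, and $F(ib)=W_{\cC_w}(x,y)$. \qed

\medskip
The constant in (\ref{thr2}) comes from the following inequality.

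\begin{lm}\label{calc}
If $\tau^2>\ln8$, then $f_\tau(V)+f_\tau(1-V)<1$ for $0<V<1$.
\end{lm}

{\bf Proof.}
Put $z=(1-V)/V$, $\beta=\ln8$ and $\alpha=\beta-\frac12$. Then
$f_\tau(V)<\sqrt{(1+z)e^{-\beta z}}$. Replacing $V$ by $1-V$ inverts $z$, and
$(1+z^\alpha)^{-1}+(1+z^{-\alpha})^{-1}=1$. So it suffices to show that
\[ U(z)=\beta z-\ln(1+z)-2\ln(1+z^\alpha)\ge0\qquad(z>0). \]
We have $U(0)=U(1)=U'(1)=0$, and
\[ z^{1-\alpha}(1+z)(1+z^\alpha)U'(z)
   =(\beta-1)z^{1-\alpha}+\beta(z^{2-\alpha}-z+z^2)-2\alpha . \]
The second derivative of the right side exceeds
$0.9z^{-\alpha-1}-0.6z^{-\alpha}+4>0$, so that side is strictly convex. It vanishes at 1
and, by Rolle's theorem, at some $z_0\in(0,1)$. Thus $U$ increases on $(0,z_0)$,
decreases on $(z_0,1)$, and increases on $(1,\infty)$. \qed

\medskip
Call a sequence of codes {\em nearly paired} if there are matchings with $m-o(m)$ pairs,
all congruent to one another modulo $\cC$.

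\begin{lm}\label{stab}
Suppose that $\liminf t^2/m\ge1$. Then $\limsup T\le2$. Suppose further that $T\ge1$
throughout, and that either no code in the sequence is doubly--even or
$\liminf t^2/m>\ln8$. Then some subsequence is nearly paired.
\end{lm}

{\bf Proof.}
By passing to subsequences, it is enough to treat three cases.

{\em Case 1: $j$ is constant.}
Take $\Pi$ from Lemma~\ref{short}, and let $\ell$ be the size of its largest congruence
class modulo $\cC$. If a sum of $j$ pairs lies in $\cC$, then any $j-1$ of them determine
the class of the last. So $A_w\le\binom m{j-1}\ell/j+o(m^j)$, that is,
$T\le\ell/m+o(1)$. Both claims follow.

{\em Case 2: $t/\sqrt m\to\tau\in[1,\infty)$.}
Now $f_\tau$ increases strictly on $[0,1]$, and $f_\tau(1)=1$. So Lemma~\ref{local} gives
$\limsup T\le2$. For the second claim we may assume that none or all of the codes are
doubly--even.

If none is, then $|\cC_w|=2^{m-1}$, and $T\ge1$ forces the mean of $V$ on $\cC_w$ to tend
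to 1. On the affine space $\cC_w$ each function $\bc\mapsto\bc\cdot\bp$ is constant or
balanced. So all but $o(m)$ pairs of $\Pi$ are orthogonal to $\cC_w$, and hence to
$\cC_0$. For two such pairs $\bp,\bq$, the code spanned by $\cC_0,\bp,\bq$ is weakly
self--dual, so its dimension is at most $m$. Thus $\cC_0$ contains one of $\bp$, $\bq$,
$\bp+\bq$. By weights it contains $\bp+\bq$, as required.

If all are doubly--even, then $\cC_w=\cC$ and $\tau^2>\ln8$. A sum of an odd number of
pairs of $\Pi$ has weight 2 modulo 4. So the odd moments in (\ref{mom}) vanish, and $V$
has the same law as $1-V$. Hence $T=\Ex\bigl(f_\tau(V)+f_\tau(1-V)\bigr)+o(1)$. By
Lemma~\ref{calc}, $T\ge1$ forces $\Ex(2V-1)^2\to1$. By (\ref{mom}), some congruence class
has $m-o(m)$ pairs.

{\em Case 3: $t/\sqrt m\to\infty$ and $j\to\infty$.}
We work at the vector (\ref{sad}). Lemmas~\ref{saddle} and \ref{decay} give
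$T\le2e^{-\gamma L(\delta)}+o(1)$, which proves the first claim. If $T\ge1$, then
$L(\delta)$ is bounded. Since $m\delta^2\to\infty$, there are matchings with $m-o(m)$
pairs that fall into boundedly many classes modulo $\cC$. If no subsequence is nearly
paired, then for some $\epsilon>0$ and all large $m$ two of these classes, $\Pi_1$ and
$\Pi_2$, have at least $\epsilon m$ pairs each.

Form the codes (\ref{nb}) for $\Pi=\Pi_1\cup\Pi_2$. There are at most three cosets of
$\cC^\circ$ in $\cC$ other than $\cC^\circ$ itself. Each lies in a coset of $\cC'$ whose
words meet every pair of $\Pi_1$, or every pair of $\Pi_2$, in exactly one coordinate. By
Lemma~\ref{basic} for $\cE$, they contribute at most $3R^{\epsilon m}=o(1)$ to $W(x,y)$.

A word of $\cC^\circ\cap\cC_w$ consists of $k_1$ pairs of $\Pi_1$, $k_2$ pairs of $\Pi_2$
and a word of $\cE$. The word of $\cE$ determines the parity of $k_1+k_2$. It then
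determines the parities of both $k_1$ and $k_2$. Otherwise, adding two such codewords
would show that the pairs of $\Pi_1$ are congruent to those of $\Pi_2$. Hence
\[ W_{\cC_w}(x,y)\le\Bigl(\frac{1+Q^{\epsilon m}}2\Bigr)^2W_\cE(x,y)+o(1)
   \le\frac14+o(1). \]
So $T\le\frac12+o(1)$, a contradiction. \qed

\medskip
The first claim holds for every sequence, and there are finitely many codes of each
length. So every weakly self--dual code of length $2m$ satisfies
\begin{equation}
 A_w\le K\binom m{w/2}\qquad\mbox{whenever }t\ge\sqrt m .
\label{unif}
\end{equation}

\section{Bounds for weights}

It remains to treat nearly paired codes, for which $T$ may tend to 1. We begin with codes
that have many summands $i_2$. The proof uses Gleason's form of the weight enumerator,
with the coefficients expressed through the shadow of Conway and Sloane \cite{CS}.

\begin{lm}\label{pert}
Let $\cC=i_2^{m-k}\oplus\cE$, where $1\le k=o(m)$ and $\cE$ has no word of weight $2$.
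Let $t^2\ge m-2$. Then for all large $m$ we have $T\le1$, with strict inequality if
$t^2>m-2$. Moreover, $T\le1-\gamma k^2/m^2$ if $k\ge64$.
\end{lm}

{\bf Proof.}
Let $\Delta=4j(m-j)t^2/m^4$ be the value of $Q^2R^2$ at the vector (\ref{sad}). Then
$\delta^2/2\le\Delta\le\delta^2$ and $\Delta\ge1/(4m)$. By passing to subsequences we may
assume that $k\Delta$ is bounded away from 0 or tends to 0.

In the first case $m\delta^2\to\infty$. As $\cE$ contains no pair, its function $L$
satisfies $L(\delta)\ge\min(1,k\delta^2)$. Lemma~\ref{saddle}, and Lemma~\ref{decay} for
$\cE$, give
\[ T\le(1+Q^{m-k})W_\cE(x,y)+o(1)\le e^{-\gamma\min(1,k\delta^2)}+o(1). \]
So $\limsup T<1$, which implies all the claims.

Now let $k\Delta\to0$. The shadow of $\cE$ is the coset of words $\bs$ with
$\bs\cdot\bc\equiv|\bc|/2\pmod2$ for all $\bc\in\cE$. Take $\bs$ uniform in the shadow
and put $u=k-|\bs|$. Expanding $\prod_l(\cos\theta+i(-1)^{s_l}\sin\theta)$ and averaging,
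we get
\[ W_\cE(\cos\theta,\sin\theta)=\Ex e^{2iu\theta}=\Ex\cos2u\theta . \]
At $\theta=\pi/4$ the left side is 1, so $4\mid u$. The coefficient of $\theta^2$ gives
$\Ex u^2=k/2$. Lemma~\ref{basic} at $\theta=i\lambda/2$ gives
$\Ex\cosh\lambda u\le\cosh^k\lambda\le e^{k\lambda^2/2}$. Taking $\lambda^2=2r/k$, we
find $\Ex u^{2r}/(2r)!\le(ek/(2r))^r$ for $r\ge1$.

For an integer $v$ we have the Chebyshev expansion
\[ \cos2v\varphi=\sum_{r\ge0}\frac{(-1)^r(2\sin\varphi)^{2r}}{(2r)!}
   \prod_{l=0}^{r-1}(v^2-l^2). \]
Apply it with $v=u/4$ and $\varphi=4\theta$, noting that $\sin4\theta=2QR$ at
$(\cos\theta,\sin\theta)$. By homogeneity,
\[ W=\sum_{0\le r\le k/4}(-1)^ra_rP^{m-4r}(QR)^{2r},\qquad
   a_r=\frac1{(2r)!}\,\Ex\prod_{l=0}^{r-1}(u^2-16l^2). \]
Since $4\mid u$, the product lies between 0 and $u^{2r}$. Thus $a_0=1$, $a_1=k/4$ and
$0\le a_r\le(ek/(2r))^r$. It follows that $T=\sum_r(-1)^ra_rb_r$, where $\binom mjb_r$ is
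the coefficient of $z^j$ in $(4z)^r(1-z)^{2r}(1+z)^{m-4r}$.

This coefficient is $4^r$ times a value of a Krawtchouk polynomial of length $N=m-2r$.
The reciprocity law and the three--term recurrence of these polynomials
\cite[Ch.~5]{MS} give
\[ b_r=\frac{4^r(j)_r(m-j)_r}{(m)_{4r}}\,h_{2r},\qquad
   h_0=1,\quad h_1=t,\quad h_{l+1}=th_l-l(N-l+1)h_{l-1}, \]
where $(\cdot)_r$ is the falling factorial. In particular,
\begin{equation}
 b_1=\frac{4j(m-j)(t^2-m+2)}{(m)_4}.
\label{b1}
\end{equation}
By induction, $|h_l|\le(t+\sqrt{2rm})^l$ for $l\le2r$. As $t^2\ge m/2$ and $4r\le m/2$,
we get $|b_r|\le(Kr\Delta)^r$. Hence $|a_rb_r|\le(Kk\Delta)^r$ for all $r\ge1$.

If $t^2\ge2m$, then $b_1\ge\Delta/2$. So for large $m$
\[ T\le1-\frac{k\Delta}8+O(k^2\Delta^2)\le1-\frac{k}{64m}, \]
which implies all the claims.

If $m-2\le t^2<2m$, then $\Delta\le2/m$ and $j\sim m/2$. For $r=2$ we have
$h_4=t^4-(6N-8)t^2+3N(N-2)\le(-2+o(1))m^2$. So $b_2\le-m^{-2}$ for large $m$, and
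\[ T\le1-a_1b_1-a_2m^{-2}+O(k^3/m^3). \]
If $a_2=0$, then $|u|\le4$ always. So all $a_r$ with $r\ge2$ vanish, and $T=1-a_1b_1$
exactly. If $k\ge64$, then $24a_2=\Ex u^4-16\Ex u^2\ge k^2/4-8k\ge k^2/8$. There are
finitely many codes with $k<64$, so $a_2\ge\gamma k^2$ whenever $a_2\ne0$. In that case
$T\le1-a_1b_1-\gamma k^2/m^2$ for large $m$. The claims now follow from (\ref{b1}). \qed

\medskip
We shall use the following consequence of Stirling's formula. For $N\ge1$ and
$0\le s\le N$ with $s\equiv N\pmod2$,
\begin{equation}
 \gamma\,e^{-s^2/N}\le2^{-N}\sqrt N\binom N{(N-s)/2}\le Ke^{-s^2/(3N)} .
\label{bin}
\end{equation}

\begin{lm}\label{near}
Let the sequence be nearly paired, and let $t^2\ge m-2$. Then for all large $m$ we have
$T\le1$. If also $T=1$ and $t^2>m-2$, then the codewords of weight $w$ are exactly the
sums of $j$ distinct pairs of some perfect matching.
\end{lm}

{\bf Proof.}
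Let $\Pi$ be a largest matching whose pairs are congruent modulo $\cC$. Write
$|\Pi|=m-k$, so $k=o(m)$, and form the codes (\ref{nb}). Each word of weight 2 in $\cE$
splits off as a summand $i_2$. So either $\cC'$ is spanned by a perfect matching, or
Lemma~\ref{pert} applies to it. In both cases $A_w(\cC')\le\binom mj$. If $t^2>m-2$,
equality holds only in the first case.

Let $N_1$ and $N_2$ count the words of weight $w$ in $\cC^\circ$ and in
$\cC\setminus\cC^\circ$. If $N_2=0$ we are done, since $\cC^\circ\subseteq\cC'$. So
assume that $N_2>0$ throughout the sequence. We show that $T<1$ for large $m$.

Now $r(\Pi)=1$. A word counted by $N_2$ meets each pair of $\Pi$ in exactly one
coordinate. Its restriction to the $2k$ unmatched coordinates therefore has weight $k-t$.
Hence $k\ge t$, so that $k\to\infty$, $t=o(m)$ and $t^2/k\to\infty$. All these
restrictions lie in one coset $\bv+\cE$, where $\bv$ is one of them. Split them into two
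groups by their inner product with $\bv$. Within a group, all inner products are
congruent to $k-t$ modulo 2. Append $10$ to each word if $k-t$ is odd, and $00$ if it is
even. Each group then spans a weakly self--dual code of length $2k+2$, and its words have
weight $k+1-t'$ with $t'\in\{t,t+1\}$. By (\ref{unif}) and (\ref{bin}),
$N_2\le K2^mk^{-1/2}e^{-t^2/(4k)}$. Using (\ref{bin}) again,
\begin{equation}
 N_2\Big/\binom mj\le K\sqrt{m/k}\;e^{-m/(8k)}=o(k^2/m^2).
\label{N2}
\end{equation}

If $\cE$ has no word of weight 2, then Lemma~\ref{pert} gives
$N_1\le(1-\gamma k^2/m^2)\binom mj$. With (\ref{N2}) this yields $T<1$.

Otherwise let $\bq\in\cE$ be a pair. For $\bp\in\Pi$ we have
$\cC'=\cC^\circ\cup(\bp+\cC^\circ)$, so the maximality of $\Pi$ gives
$\bq\in\cC^\circ$. For each $\bu\in\cE$, the code $\cC'$ has $\binom{m-k}{j-|\bu|/2}$
words of weight $w$ with $\cE$--component $\bu$. Replacing $\bu$ by $\bu+\bq$ changes
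$|\bu|/2$ by 1. Since $j-|\bu|/2=m/2+o(m)$, it changes this count by a factor $1+o(1)$,
uniformly in $\bu$. A word of weight $w$ with component $\bu$ and one with component
$\bu+\bq$ differ by $\bq$ plus an odd number of pairs of $\Pi$. So they cannot both lie
in $\cC^\circ$. Therefore $N_1\le(\frac12+o(1))A_w(\cC')$, and (\ref{N2}) gives
$T\le\frac12+o(1)$. \qed

\begin{theo}\label{main}
Let $n$ and $w$ be even, with $0<w\le n/2$.
\begin{itemize}
\item[{\rm(a)}] There is an absolute constant $n_0$ with the following property. If
$n\ge n_0$, and $8\nmid n$ or $4\nmid w$, then
\[ M(n,w)=\binom{n/2}{w/2}\quad\mbox{if and only if}\quad(n-2w)^2\ge2n-8 . \]
\item[{\rm(b)}] For each $\epsilon>0$ there is $n_1(\epsilon)$ with the following
property. If $n\ge n_1(\epsilon)$, $8\mid n$ and $4\mid w$, then
\begin{align*}
 M(n,w)&=\binom{n/2}{w/2}\qquad\mbox{if }(n-2w)^2\ge(6\ln2+\epsilon)n,\\
 M(n,w)&>\binom{n/2}{w/2}\qquad\mbox{if }(n-2w)^2\le(6\ln2-\epsilon)n .
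\end{align*}
\end{itemize}
Suppose that {\rm(a)} or {\rm(b)} asserts equality, and that $(n-2w)^2>2n-8$. Then in
every weakly self--dual code with $A_w=M(n,w)$, the words of weight $w$ are exactly the
unions of $w/2$ pairs of some perfect matching.
\end{theo}

{\bf Proof.}
The condition in (a) reads $t^2\ge m-2$, and the first condition in (b) reads
$t^2\ge(\ln8+\epsilon/2)m$. Suppose that the upper bound or the description of equality
fails for infinitely many $n$. Extending the offending codes gives a sequence of
self--dual codes with $T\ge1$, each of which violates the conclusion of
Lemma~\ref{near}. In case (a) none of them is doubly--even, since a doubly--even
self--dual code with $A_w>0$ has $8\mid n$ and $4\mid w$. So in both cases
Lemma~\ref{stab} gives a nearly paired subsequence. This contradicts Lemma~\ref{near}.

For the converse, the code $e_8$ has weight enumerator $P^4-Q^2R^2$. So
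$i_2^{m-4}\oplus e_8$ has $T=1-b_1$. By (\ref{b1}) this exceeds 1 whenever $t^2<m-2$.

It remains to consider (b) with $m-2\le t^2\le(\ln8-\epsilon/2)m$. Take the direct sum of
$n/8$ copies of $e_8$. Its words of weight 4 lie in single summands, so at most four
disjoint pairs can be congruent modulo this code. By (\ref{mom}),
$\Ex(2V-1)^2\le4/m$. Along any sequence with $t/\sqrt m\to\tau$, Lemma~\ref{local} now
gives
\[ T\to2f_\tau(1/2)=\sqrt8\,e^{-\tau^2/2}\ge e^{\epsilon/4}. \]
So $T>1$ throughout this range when $n$ is large. \qed

\medskip
Since $4(1.02)^2>6\ln2$, this proves (\ref{new1}). We finish with (\ref{new2}).

\begin{theo}\label{order}
Let $n\ge2$ and $w$ be even, with $0\le w\le n/2$. Then
\[ \binom{n/2}{w/2}\le M(n,w)\le K\binom{n/2}{w/2}\qquad\mbox{if }n-2w\ge\sqrt{2n}, \]
and
\[ \frac{\gamma\,2^{n/2}}{n-2w+1}\le M(n,w)\le\frac{K\,2^{n/2}}{n-2w+1}
   \qquad\mbox{if }n-2w\le\sqrt{2n}, \]
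where $\gamma$ and $K$ are positive absolute constants.
\end{theo}

{\bf Proof.}
The first statement follows from (\ref{unif}) and the code $i_2^m$. The upper bound in
the second is Lemma~\ref{middle}, together with the trivial bound $2^m$ when $t=0$.

For the lower bound let $t\le\sqrt m$. The number $\ell=m-t^2$ is even, since
$t\equiv m\pmod2$. Split the coordinates into $m$ pairs. From each of the first $\ell$
pairs choose one coordinate, taking the first coordinate an even number of times. Add any
$(t^2-t)/2$ of the other $t^2$ pairs. The resulting words have weight $m-t=w$. Any two of
them make different choices in an even number of the first $\ell$ pairs, so they are
orthogonal. By (\ref{bin}) their number is at least
\[ 2^{\ell-1}\binom{t^2}{(t^2-t)/2}\ge\frac{\gamma\,2^m}{t+1}.\ \qed \]

For odd $n$, adding a zero coordinate gives $M(n-1,w)\le M(n,w)\le M(n+1,w)$. So
Theorem~\ref{order} determines $M(n,w)$ up to a constant factor for odd lengths too, for
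all even $w\le n/2$. We do not claim the exact value for odd lengths.

\begin{thebibliography}{99}

\bibitem{AKB} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer
functions: model and erasure channel properties,'' {\em IEEE Trans. Inform. Theory} 50
(2004), 2657--2673.

\bibitem{CP} D. Cherkashin and P. Prozorov, ``On uniform eventowns,'' arXiv:2608.06248
(2026).

\bibitem{CS} J. H. Conway and N. J. A. Sloane, ``A new upper bound on the minimal distance
of self--dual codes,'' {\em IEEE Trans. Inform. Theory} 36 (1990), 1319--1333.

\bibitem{ES} R. G. Edwards and A. D. Sokal, ``Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,''
{\em Phys. Rev. D} 38 (1988), 2009--2012.

\bibitem{FT} P. Frankl and N. Tokushige, ``Uniform eventown problems,''
{\em European J. Combin.} 51 (2016), 280--286.

\bibitem{Fr} E. Friedgut, ``On the measure of intersecting families, uniqueness and
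stability,'' {\em Combinatorica} 28 (2008), 503--528.

\bibitem{Ko} S. D. Kominers, ``Majorization and Gaussian--mass maximality for
Construction--A lattices from binary self--dual codes,'' arXiv:2606.03482 (2026).

\bibitem{KL} I. Krasikov and S. Litsyn, ``Linear programming bounds for doubly--even
self--dual codes,'' {\em IEEE Trans. Inform. Theory} 43 (1997), 1238--1244.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, {\em The Theory of Error--Correcting
Codes}, North--Holland, 1977.

\bibitem{RV} V. P. Roychowdhury and F. Vatan, ``Bounds for weight distribution of weakly
self--dual codes,'' arXiv:math/0104016 (2001).

\bibitem{Sa} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,''
arXiv:1809.09696 (2018).

\bibitem{SDS} M. Shi, X. Dai and P. Sol\'e, ``Gaussian mass inequalities for lattices,''
arXiv:2611.19749 (2026).

\end{thebibliography}

\end{document}
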